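# Sharp Orders of Normals in the Derivative Test for Metric Subregularity in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed convex multifunction between Hilbert spaces, metric subregularity can be tested by evaluating the tangent derivative only on normals to the solution set. We determine which normals are needed for each of four nonconvex classes considered by Zheng and Ng. Normals are graded by the remainder $\omega$ in their defining inequality, where $\omega(t)/t$ decreases to $0$ as $t\downarrow0$. The test is valid for all weakly convex, all qualified convex composite, or all prox-regular multifunctions between Hilbert spaces exactly when $\omega(t)$ is bounded below near $0$ by a positive multiple of $t^2$, $t^2\log(1/t)$ or $t^{3/2}$, respectively. For prox-regular generalized equations no single $\omega$ suffices, but the full Fréchet normal cone does. In every valid case the test gives the exact modulus. The counterexamples are constructed in $\ell^2$.

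*Keywords:* metric subregularity, prox-regularity, normal cone, tangent derivative, weak sharp minima

*MSC:* 90C31, 49J52, 49J53

## 1. Introduction

Prox-regularity is a condition of order two, and proximal normals are its customary tool. We show that a basic characterization of metric subregularity extends from convex to prox-regular multifunctions only if rougher normals are admitted, and we find exactly how rough they must be.

Let $F:X\rightrightarrows Y$ be a closed multifunction between real Hilbert spaces, let $b\in F(a)$ and put $S:=F^{-1}(b)$. The generalized equation

$$\text{(GE)}\qquad b\in F(x)$$

is metrically subregular at $a$ when

$$\mathrm{sr}:=\sup_{\delta>0}\ \inf_{x\in B(a,\delta)\setminus S}\frac{d(b,F(x))}{d(x,S)}$$

is positive. Here $\inf\emptyset=+\infty$, and $1/\mathrm{sr}$ is the modulus of subregularity. If $F(x)=[f(x),+\infty)$ and $b=\min f$, subregularity says that $a$ is a weak sharp minimum of $f$.

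Burke and Ferris [6] and Burke and Deng [5] characterized weak sharp minima of a convex function by its directional derivatives along normals to $S$. Zheng and Ng [15] carried this condition over to generalized equations, using the tangent derivative $DF$ and the proximal normal cone $N_P$. Their condition asks for $\tau,\delta>0$ such that

$$d(0,DF(u,b)(h))\ge\tau\|h\|\qquad\forall u\in S\cap B(a,\delta),\ h\in N_P(S,u).\tag{1.1}$$

The following is contained in [15, Theorem 5.2 and Proposition 5.1].

**Result I.** *If (GE) is prox-regular and metrically subregular at $a$, then (1.1) holds. If $F$ is locally convex at $(a,b)$, then (1.1) implies metric subregularity at $a$.*

To measure how far the second assertion extends, we enlarge the set of test directions. A *gauge* is a function $\omega(t)=t\varphi(t)$ on $[0,+\infty)$, where $\varphi$ is nondecreasing, positive on $(0,+\infty)$, and $\varphi(0+)=0$. For $u\in S$, let $N_\omega(S,u)$ consist of those $h\in X$ for which there is $K>0$ with

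$$\langle h,x-u\rangle\le K\omega(\|x-u\|)\quad\text{for all }x\in S\text{ close to }u.$$

This cone lies in the Fréchet normal cone $\hat N(S,u)$, and it equals $N_P(S,u)$ when $\omega(t)=t^2$. Put

$$\theta_\omega:=\sup_{\delta>0}\ \inf\{\|v\|:\ u\in S\cap B(a,\delta),\ h\in N_\omega(S,u),\ \|h\|=1,\ v\in DF(u,b)(h)\},$$

and define $\hat\theta$ in the same way with $\hat N(S,u)$. Thus $\theta_\omega>0$ is condition (1.1) with $N_\omega$ in place of $N_P$.

Four nonconvex classes appear in [15, Section 3]. Theorems 5.1 and 5.2 show that they have four different thresholds.

| Class | $\theta_\omega>0$ implies subregularity throughout the class exactly when |
|---|---|
| $F$ weakly convex | $\liminf_{t\downarrow0}\omega(t)/t^2>0$ |
| $F$ convex composite, with Robinson's qualification | $\liminf_{t\downarrow0}\omega(t)/(t^2\log(1/t))>0$ |
| $F$ prox-regular | $\liminf_{t\downarrow0}\omega(t)/t^{3/2}>0$ |
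| (GE) prox-regular | never |

In the valid cases $\theta_\omega=\mathrm{sr}$, and in all four classes $\hat\theta=\mathrm{sr}$. The lower bounds in the last three rows use infinitely many dimensions. We make no claim about the thresholds in a fixed finite-dimensional space.

Earlier nonconvex criteria use more information than (1.1). The sufficient conditions of Studniarski and Ward [13] in $\mathbb R^n$ involve limiting normals and derivatives with a moving base point. Condition (iv) of [15, Theorem 5.2] and the criteria of Wei, Théra and Yao [14] for composite convex inequalities involve the tangent cone of $S$ and are not confined to normal directions.

The exponent $3/2$ has a precedent in the work of Albano, Basco and Cannarsa [1]. They proved that the distance function around a smooth obstacle is semiconcave with fractional modulus of order $1/2$, and that this order is optimal. Their result motivates our upper bound in the third row. Our lower bound needs a different construction, since it must defeat all normals at all points of $S$ near $a$ simultaneously.

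## 2. Preliminaries

We assume $b=0$, and write $G:=\mathrm{Gr}(F)$ and $\bar u:=(u,0)$. The space $X\times Y$ carries its Hilbert norm. The contingent cone, Clarke tangent cone and Clarke normal cone are denoted by $T$, $T_c$ and $N_c$. Thus $v\in DF(u,0)(h)$ means $(h,v)\in T(G,\bar u)$. The cone $T_c(G,z)$ is closed and convex, lies in $T(G,z)$, and satisfies

$$d(w,T_c(G,z))=\sup\{\langle n,w\rangle:\ n\in N_c(G,z),\ \|n\|\le1\}.\tag{2.1}$$

We consider the following assumptions.

**(A1)** *$F$ is weakly convex at $\bar a$.* There is $\sigma>0$ such that, for all $(x,y),(x',y')\in G$ near $\bar a$ and $\lambda\in[0,1]$,
$$\lambda y+(1-\lambda)y'\in F(\lambda x+(1-\lambda)x')+\sigma\lambda(1-\lambda)\|x-x'\|^2B_Y .$$

**(A2)** *$F$ is a qualified convex composite.* We have $F=H\circ g$, where $Z$ is a Banach space, $H:Z\rightrightarrows Y$ has closed convex graph, $g:X\to Z$ is $C^1$ with $g'$ Lipschitz near $a$, and
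$$\mathbb R_+(\mathrm{dom}\,H-g(a))-g'(a)(X)=Z .$$

**(A3)** *$F$ is prox-regular at $\bar a$.* There is $\sigma>0$ such that, for all $z,z'\in G$ near $\bar a$,
$$d(z'-z,T_c(G,z))\le\sigma\|z'-z\|^2.\tag{2.2}$$

**(A4)** *(GE) is prox-regular at $a$.* The same holds with $z$ restricted to $S\times\{0\}$.

By (2.1), the last two are equivalent to the notions in [15, Definition 3.1]. Each of (A1) and (A2) implies (A3) by [15, Propositions 3.4 and 3.5], and (A3) implies (A4). We set

$$\omega_1(t)=t^2,\qquad\omega_2(t)=t^2\log(e+1/t),\qquad\omega_3(t)=t^{3/2}.$$

We need three known results. The first is due to Stechkin [12] (see also [7, Ch. 1]). The second is a special case of the Borwein–Preiss principle [3], in the form [4, Theorem 2.5.2]. The third is Robinson's stability theorem [11] (see [2, Theorem 2.87 and Proposition 2.95]).

**Lemma 2.1.** *The points of $X$ having a nearest point in $S$ are dense in $X$.*

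**Lemma 2.2.** *Let $r=d(x,S)>0$ and $\varepsilon\in(0,1)$. There are $u,s_1,s_2,\ldots\in S$ with $\|u-x\|\le2r$ and $\|s_i-u\|\le r$ such that $u$ minimizes $s\mapsto\|s-x\|^2+\varepsilon\sum_i2^{-i}\|s-s_i\|^2$ over $S$.*

**Lemma 2.3.** *Let $W,W'$ be Banach spaces and let $C\subset W'$ be closed and convex. Let $\Psi:W\times X\to W'$ and its partial derivative $\Psi'_z$ be continuous. Suppose that $\Psi(z_0,a)\in C$ and $\mathbb R_+(C-\Psi(z_0,a))-\Psi'_z(z_0,a)(W)=W'$. Then there is $\kappa>0$ with*
$$d(z,\Psi(\cdot,u)^{-1}(C))\le\kappa\,d(\Psi(z,u),C)\quad\text{for all }(z,u)\text{ near }(z_0,a).$$

The next two facts are also standard. We include their short proofs.

**Lemma 2.4.** *(i) Under (A3), $d((z+z')/2,G)\le5\sigma\|z-z'\|^2$ for all $z,z'\in G$ near $\bar a$.*

*(ii) If $d((1-\lambda)z+\lambda z',G)\le\sigma\lambda\|z-z'\|^2$ for all $z,z'\in G$ and $\lambda\in(0,1)$, then (A3) holds.*

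**Proof.** (i) Suppose that $m=(z+z')/2\notin G$. By [15, Proposition 2.1] there are $p\in G$ and a unit vector $n\in N_P(G,p)$ with
$$\tfrac12\|m-p\|\le\min\{\langle n,m-p\rangle,\ d(m,G)\}.$$
Then $z$ and $z'$ are within $\frac32\|z-z'\|$ of $p$. By (2.1) and (2.2), $\langle n,m-p\rangle\le\frac94\sigma\|z-z'\|^2$, and (i) follows.

(ii) Let $n\in N_P(G,z)$ be a unit vector. Apply its defining inequality to points of $G$ almost nearest to $z+\lambda(z'-z)$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $\langle n,z'-z\rangle\le\sigma\|z'-z\|^2$. In Hilbert spaces this inequality for proximal normals implies prox-regularity ([10]; see [15, Proposition 3.2]). ∎

**Proposition 2.1.** *For every closed $F$ and every gauge $\omega$, $\ \mathrm{sr}\le\hat\theta\le\theta_\omega$.*

**Proof.** The second inequality follows from $N_\omega\subset\hat N$. Let $0<c<\mathrm{sr}$, let $u\in S$ be near $a$, let $h\in\hat N(S,u)$ be a unit vector and let $v\in DF(u,0)(h)$. Take $t_n\downarrow0$ and $(h_n,v_n)\to(h,v)$ with $t_nv_n\in F(u+t_nh_n)$. For large $n$ there is $s_n\in S$ with $\|u+t_nh_n-s_n\|\le t_n\|v_n\|/c+t_n^2$. Since $\|s_n-u\|=O(t_n)$,
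$$t_n\langle h,h_n\rangle\le\langle h,s_n-u\rangle+t_n\|v_n\|/c+t_n^2\le t_n\|v_n\|/c+o(t_n).$$
Hence $\|v\|\ge c$. ∎

## 3. Normals that detect the modulus of subregularity

Given $(x,y)\in G$ with $\|y\|<c\,d(x,S)$, we look for a unit normal to $S$ at which $DF$ has a value of norm at most about $c$. Projecting $x$ onto $S$ gives a normal that is only close to the domain of $DF$. We remove the error by repeatedly moving towards $S$ and projecting again, in the spirit of [3, 12]. The speed of approach determines the order of the limiting normal.

**Definition 3.1.** Fix $\varepsilon>0$ and put $\varepsilon_k=2^{-k}\varepsilon$. A *chain* is a finite or infinite sequence $(t_k,z_k,u_k)_{k\ge0}$, where $t_k>0$, $z_k=(x_k,y_k)\in X\times Y$ and $u_k$ is a nearest point of $S$ to $x_k$, such that

$$\|z_{k+1}-\bar u_k-t_{k+1}w_k\|\le\varepsilon_kt_{k+1},\qquad w_k=(h_k,v_k):=(z_k-\bar u_k)/t_k.\tag{3.1}$$

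The chain is *fast* if $t_{k+1}\le t_k/2$ for all $k$, *dyadic* if $t_k=2^{-k}t_0$, and *slow* if $t_k=t_0/(k+1)$.

**Lemma 3.1.** *Every fast or slow chain satisfies*

$$\|u_{k+1}-u_k\|\le2\varepsilon_kt_0,\qquad\|w_k-w_0\|\le14\varepsilon.\tag{3.2}$$

*If it is infinite, then $u_k\to u\in S$, $w_k\to w=(h,v)$ and $(z_k-\bar u)/t_k\to w$. Moreover, $h\in\hat N(S,u)$ for a fast chain, $h\in N_{\omega_3}(S,u)$ for a dyadic chain, and $h\in N_{\omega_2}(S,u)$ for a slow chain.*

**Proof.** Since $u_k$ is a nearest point,

$$\langle h_k,s-u_k\rangle\le\|s-u_k\|^2/(2t_k)\qquad\forall s\in S.\tag{3.3}$$

Put $d_k=\|u_{k+1}-u_k\|$. From $\|x_{k+1}-u_{k+1}\|\le\|x_{k+1}-u_k\|$, (3.1) and (3.3) we get
$$d_k^2\le2\langle x_{k+1}-u_k,u_{k+1}-u_k\rangle\le(t_{k+1}/t_k)d_k^2+2\varepsilon_kt_{k+1}d_k.$$
Together with (3.1), this gives
$$d_k\le\frac{2\varepsilon_k}{1/t_{k+1}-1/t_k},\qquad\|w_{k+1}-w_k\|\le\varepsilon_k+\frac{d_k}{t_{k+1}}.$$

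Let $\Delta_k=\sum_{j\ge k}d_j$ and $E_k=\sum_{j\ge k}(\varepsilon_j+d_j/t_{j+1})$. Then

$$\begin{array}{llll}
\text{fast:}&d_k\le4\varepsilon_kt_{k+1},&\Delta_k\le\rho_k:=6\varepsilon_kt_{k+1},&E_k\le10\varepsilon_k;\\
\text{slow:}&d_k\le2\varepsilon_kt_0,&\Delta_k\le\rho_k:=4\varepsilon_kt_0,&E_k\le(4k+14)\varepsilon_k.
\end{array}$$

This proves (3.2). Since $E_k\to0$ and $\Delta_k/t_k\to0$, it also proves the convergence assertions.

Let $s\in S$ with $0<\rho:=\|s-u\|\le\rho_0$, and choose $k\ge1$ with $\rho_k\le\rho\le\rho_{k-1}$. Then $\|s-u_k\|\le2\rho$ and $\|h-h_k\|\le E_k$, so (3.3) yields
$$\langle h,s-u_k\rangle\le2E_k\rho+2\rho^2/t_k.$$
For $j\ge k$, (3.3) at the index $j+1$ yields
$$\langle h,u_j-u_{j+1}\rangle\le\big(E_{j+1}+d_j/(2t_{j+1})\big)d_j\le E_kd_j.$$
Adding these inequalities, we obtain

$$\langle h,s-u\rangle\le3E_k\rho+2\rho^2/t_k.\tag{3.4}$$

For a fast chain, $\rho\le12\varepsilon_kt_k$, so the right side is at most $54\varepsilon_k\rho=o(\rho)$. For a dyadic chain we also have $\rho\ge\rho_k=3t_0\varepsilon_k^2/\varepsilon$, so it is $O(\rho^{3/2})$. For a slow chain, $\varepsilon_k\le\rho/(4t_0)$ and $2^k\le8\varepsilon t_0/\rho$. The right side of (3.4) is then at most $(5k+13)\rho^2/t_0=O(\rho^2\log(1/\rho))$. ∎

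**Proposition 3.1.** *Under (A4), $\hat\theta=\mathrm{sr}$. Under (A3), $\theta_{\omega_3}=\mathrm{sr}$. Under (A2), $\theta_{\omega_2}=\mathrm{sr}$.*

**Proof.** By Proposition 2.1 only the upper bounds need proof. Let $\mathrm{sr}<c<+\infty$, $\varepsilon\in(0,1/20)$ and $R=c+3$. There is $(x,y)\in G$, with $x$ as close to $a$ as we wish, such that

$$0<t_0:=d(x,S)<\varepsilon,\qquad\|y\|<ct_0.\tag{3.5}$$

By Lemma 2.1, choose $x_0$ with $\|x_0-x\|<t_0^2$ that has a nearest point $u_0\in S$, and put $z_0=(x_0,y)$. Then $\big|\|h_0\|-1\big|<\varepsilon$ and $\|v_0\|<c$.

By (3.2), any fast or slow chain with this initial term has $\|w_k\|\le c+2$ and $\|u_k-a\|\le5\|x-a\|$. So all points used below lie in any prescribed neighborhood of $\bar a$ once $x$ is close enough to $a$.

It suffices to construct an infinite chain of the appropriate type with

$$d(z_k,G)=o(t_k).\tag{3.6}$$

Indeed, Lemma 3.1 then gives $u\in S$ near $a$, a normal $h$ of the required kind and $v\in DF(u,0)(h)$, with $\|h\|\ge1-15\varepsilon$ and $\|v\|\le c+14\varepsilon$. Letting $x\to a$, $\varepsilon\downarrow0$ and $c\downarrow\mathrm{sr}$ proves the assertion.

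Chains will be extended by the following consequence of Lemma 2.1.

> (∗) If $A\subset X\times Y$ and $d(\bar u_k+t_{k+1}w_k,A)<\varepsilon_kt_{k+1}$, then there is a next term $(t_{k+1},z_{k+1},u_{k+1})$ with $d(z_{k+1},A)$ as small as desired.

*Cases (A4) and (A3).* Assume that $(1+10\sigma R^2)t_0<\varepsilon$. We maintain $d(z_k,G)<t_k^2$, which holds for $k=0$ and implies (3.6). Take $z\in G$ with $\|z-z_k\|<t_k^2$. Then $\|z-\bar u_k\|\le Rt_k$.

Under (A4), (2.2) gives
$$d(w_k,T(G,\bar u_k))\le(1+\sigma R^2)t_k<\varepsilon_k.$$
By the definition of the contingent cone, (∗) applies with $A=G$ for some $t_{k+1}\le t_k/2$. We obtain a fast chain.

Under (A3), put $t_{k+1}=t_k/2$. Then $\bar u_k+t_{k+1}w_k=(\bar u_k+z_k)/2$. By Lemma 2.4(i), the distance from this point to $G$ is at most
$$(1+10\sigma R^2)t_kt_{k+1}<\varepsilon_kt_{k+1}.$$
Now (∗) gives a dyadic chain.

*Case (A2).* Consider the closed convex sets
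$$\Gamma(u):=\{(p,q)\in X\times Y:\ q\in H(g(u)+g'(u)(p-u))\}.$$
Note that $\bar u\in\Gamma(u)$ for $u\in S$. There is $L>0$ such that, for $z=(p,q)$ near $\bar a$ and $u,u'$ near $a$,

$$z\in G\ \Rightarrow\ d(z,\Gamma(u))\le L\|p-u\|^2,\qquad z\in\Gamma(u)\ \Rightarrow\ d(z,G)\le L\|p-u\|^2,\tag{3.7}$$

$$z\in\Gamma(u)\ \Rightarrow\ d(z,\Gamma(u'))\le L(\|p-u\|+\|u-u'\|)\|u-u'\|.\tag{3.8}$$

To see this, apply Lemma 2.3 with $C=\mathrm{Gr}(H)$ to the maps $(g(p),q)$ and $(g(u)+g'(u)(p-u),q)$. These differ by $O(\|p-u\|^2)$, which gives (3.7). The linearizations of $g$ at $u'$ and at $u$ differ at $p$ by
$$[g(u')+g'(u')(u-u')-g(u)]+(g'(u')-g'(u))(p-u),$$
which gives (3.8).

Assume that $(1+LR^2)t_0<\varepsilon$ and $8LRt_0\le1$. We build a slow chain satisfying

$$d(z_k,\Gamma(u_k))<\varepsilon_kt_k.\tag{3.9}$$

For $k=0$ this follows from (3.7), applied to $(x,y)$.

Suppose that (3.9) holds for $k$. Since $\Gamma(u_k)$ is convex and contains $\bar u_k$, (∗) applies with $A=\Gamma(u_k)$. Choose the next term and a point $z=(p,q)\in\Gamma(u_k)$ with $\|z-z_{k+1}\|<\varepsilon_kt_{k+1}/4$. We have
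$$\|p-u_k\|\le(c+2+2\varepsilon)t_{k+1},\qquad\|u_{k+1}-u_k\|\le2\varepsilon_kt_0\le4\varepsilon t_{k+1}.$$
Hence (3.8) gives
$$d(z_{k+1},\Gamma(u_{k+1}))<\varepsilon_kt_{k+1}/4+2LRt_0\varepsilon_kt_{k+1}\le\varepsilon_{k+1}t_{k+1}.$$
This completes the induction. Finally, (3.7) and (3.9) give $d(z_k,G)\le\varepsilon_kt_k+LR^2t_k^2$, so (3.6) holds. ∎

**Proposition 3.2.** *Under (A1), $\theta_{\omega_1}=\mathrm{sr}$.*

**Proof.** Let $\bar u$ and $(x,y)$ be points of $G$ near $\bar a$. For $\lambda\in(0,1)$, (A1) provides $v_\lambda$ with $\bar u+\lambda(x-u,v_\lambda)\in G$ and $\|v_\lambda-y\|\le\sigma\|x-u\|^2$. Since (A3) holds, $d((x-u,v_\lambda),T_c(G,\bar u))=O(\lambda)$. The distance to a convex set is weakly lower semicontinuous. So a weak cluster point $v$ of $v_\lambda$, as $\lambda\downarrow0$, satisfies

$$(x-u,v)\in T_c(G,\bar u),\qquad\|v-y\|\le\sigma\|x-u\|^2.\tag{3.10}$$

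Now take $c>\mathrm{sr}$ and $(x,y)$ as in (3.5), and take $u,s_i$ from Lemma 2.2. Put $h=x-u+\varepsilon\sum_i2^{-i}(s_i-u)$. Minimality of $u$ means that $2\langle h,s-u\rangle\le(1+\varepsilon)\|s-u\|^2$ for all $s\in S$. Thus $h\in N_P(S,u)$, and $\|h\|\ge(1-\varepsilon)t_0$.

Apply (3.10) to $(x,y)$ and to each $(s_i,0)$, and form the corresponding sum in the closed convex cone $T_c(G,\bar u)$. This gives $v\in DF(u,0)(h)$ with $\|v\|\le(c+5\sigma t_0)t_0$. Let $x\to a$, $\varepsilon\downarrow0$ and $c\downarrow\mathrm{sr}$, and use Proposition 2.1. ∎

## 4. Lower bounds on the gauge

In this section $X$ is isometric to $\ell^2$, $Y=\mathbb R$ and $F(x)=[f(x),+\infty)$, where $f:X\to[0,+\infty]$ is lower semicontinuous and $f(a)=0$. We call $F$ an *$\omega$-counterexample* if $\theta_\omega>0$ and $\mathrm{sr}=0$.

**Lemma 4.1.** *For every nonempty closed $A\subset\ell^2$ there is a $C^\infty$ function $f_A\ge0$ with zero set $A$ and $\|f_A'\|,\|f_A''\|\le1$. In particular, $f_A'=0$ on $A$ and $f_A\le d(\cdot,A)^2$.*

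**Proof.** Write the complement of $A$ as a union of balls $B(x_j,r_j)$, $j\ge1$. Let $\beta$ be smooth, positive on $(-\infty,1)$ and zero elsewhere. Add the functions $c_j\beta(\|x-x_j\|^2/r_j^2)$, where $c_j>0$ is so small that the $j$th function and its first $j+1$ derivatives are bounded by $2^{-j}$. ∎

**Proposition 4.1.** *If $\liminf_{t\downarrow0}\omega(t)/\omega_1(t)=0$, there is an $\omega$-counterexample satisfying (A1).*

**Proof.** Take $S=\{x:\|x\|\ge1\}$, $f=f_S$ and $\|a\|=1$. The bound on $f''$ gives (A1), and $f\le d(\cdot,S)^2$ gives $\mathrm{sr}=0$. A nonzero Fréchet normal to $S$ occurs only at a unit vector $u$, and it is a positive multiple of $-u$. On the unit sphere, $\langle-u,x-u\rangle=\|x-u\|^2/2$. Hence $N_\omega(S,u)=\{0\}$ for all $u\in S$, and $\theta_\omega=+\infty$. ∎

The next example is a Hilbert cube rotating with bounded angular velocity. Its logarithm is the familiar one produced by triangular truncation of Hilbert's matrix (cf. [8]).

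**Proposition 4.2.** *If $\liminf_{t\downarrow0}\omega(t)/\omega_2(t)=0$, there is an $\omega$-counterexample satisfying (A2), with $g$ of class $C^\infty$.*

**Proof.** Choose $s_n\in(0,1)$ and $N_n=\lceil1/s_n\rceil$ so that

$$\sum_ns_n\sqrt{N_n}\le\frac18,\qquad\frac{\omega(2s_n)}{s_n^2\log N_n}\to0.\tag{4.1}$$

Let $Q_n=[-s_n,s_n]^{N_n}$. Let $J_n$ be the $N_n\times N_n$ matrix with entries $1/(i-j)$ off the diagonal and $0$ on it. It is skew-symmetric, and $\|J_n\|\le\pi$ by Hilbert's inequality [9].

Fix $n$ and write $N=N_n$. For $0\le k\le N$, let $p^k$ be the vertex of $Q_n$ whose first $k$ coordinates are $s_n$ and whose other coordinates are $-s_n$. Since $p^N=-p^0$, setting $p^{N+k}=-p^k$ produces a cycle $V_n$ of $2N$ vertices, with consecutive vertices joined by edges. For $0\le k<N$,

$$\langle J_np^k,p^{k+1}-p^k\rangle=2s_n^2\Big(\sum_{j=1}^k\frac1j+\sum_{j=1}^{N-k-1}\frac1j\Big)\ge2s_n^2\log N.$$

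By symmetry the same bound holds on the other half of the cycle. By skew-symmetry, $\langle J_np^{k+1},p^k-p^{k+1}\rangle$ is the negative of the left side. Consequently, for every $p\in V_n$ and $\alpha\in\mathbb R$, one of the two neighbors $p'$ of $p$ in the cycle satisfies

$$\alpha\langle J_np,p'-p\rangle\ge2|\alpha|s_n^2\log N_n.\tag{4.2}$$

Let $E$ be the Hilbert sum of the spaces $\mathbb R^{N_n}$. Put $Q=\prod_nQ_n\subset E$, $J=\bigoplus_nJ_n$ and $X=\mathbb R\times E$. The operators $e^{tJ}$ are orthogonal, and $P(t,w):=(t,e^{tJ}w)$ is a diffeomorphism of $X$. Define

$$D=P(\mathbb R\times Q),\qquad S=\Big\{P(t,w):\ w\in Q,\ t+\sum_nd(w_n,V_n)\le0\Big\}.$$

The series converges uniformly on $Q$ by (4.1), so $S$ is closed. Let $f=f_S$ on $D$ and $f=+\infty$ elsewhere. Let $a=(0,w^0)$, where $w^0_n\in V_n$ for every $n$. The points $P(t,w^0)$ with $t>0$ lie in $D\setminus S$ and tend to $a$ as $t\downarrow0$. Hence $\mathrm{sr}=0$.

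We have $F=H\circ g$, where $g(t,z)=(e^{-tJ}z,f_S(t,z))$, and $H(w,r)$ is $[r,+\infty)$ for $w\in Q$ and empty otherwise. Since $\mathrm{dom}\,H=Q\times\mathbb R$ and $g'(a)(X)=E\times\{0\}$, (A2) holds.

We show that $N_\omega(S,u)\cap T(D,u)=\{0\}$ for every $u\in S$, which gives $\theta_\omega=+\infty$. Let $u=P(t,w)$, and suppose that $h=(\alpha,e^{tJ}\xi)\ne0$ belongs to this intersection. Put
$$\zeta=\xi-\alpha Jw,\qquad A=\alpha+\langle\xi,Jw\rangle.$$
Differentiation gives
$$h=P'(t,w)(\alpha,\zeta),\qquad\langle h,P'(t,w)(\beta,\eta)\rangle=A\beta+\langle\xi,\eta\rangle.$$
Since $h\in T(D,u)$, we have $\zeta_n\in T(Q_n,w_n)$ for all $n$.

Decreasing $t$ keeps $P(t,w)$ in $S$, so $A\ge0$. For small $\lambda>0$ we also stay in $S$ on replacing $t$ by $t-\lambda\|\zeta_n\|$ and $w_n$ by $w_n+\lambda\zeta_n$. Hence

$$\langle\xi_n,\zeta_n\rangle\le A\|\zeta_n\|.\tag{4.3}$$

If $A=0$, then $\|h\|^2=A\alpha+\langle\xi,\zeta\rangle\le0$. Thus $A>0$. If $\alpha=0$, then $\zeta=\xi$, and (4.3) gives $\|\xi_n\|\le A$ for all $n$. Then $A=\langle\xi,Jw\rangle\le\pi A/8$ by (4.1), which is impossible. Thus $\alpha\ne0$.

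Suppose that $w_n\notin V_n$. We stay in $S$ if we move $w_n$ at unit speed towards a nearest point of $V_n$ and increase $t$ at unit speed. This forces $\|\xi_n\|\ge A$. As $\xi\in E$, it follows that $w_n\in V_n$ for all large $n$.

For such $n$, replace $w_n$ by the neighbor $p'$ given by (4.2), keeping $t$ fixed. The resulting point $x$ lies in $S$, and $\|x-u\|=2s_n$. At a vertex of a cube, every tangent vector has a nonnegative inner product with every edge issuing from that vertex. So $\langle\zeta_n,p'-w_n\rangle\ge0$, and
$$\langle h,x-u\rangle=\langle\alpha J_nw_n+\zeta_n,\ p'-w_n\rangle\ge2|\alpha|s_n^2\log N_n.$$
By (4.1), this contradicts $h\in N_\omega(S,u)$. ∎

The last two lower bounds come from one construction. It uses slabs of half-width about $s_n$ whose walls move inward at speed $\mu_n$. With bounded acceleration, the walls can stop before meeting only if $\mu_n=O(\sqrt{s_n})$. This is the source of the exponent $3/2$. Under (A4), the walls may cross away from $S$.

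**Proposition 4.3.** *(i) If $\liminf_{t\downarrow0}\omega(t)/\omega_3(t)=0$, there is an $\omega$-counterexample satisfying (A3).*

*(ii) For every gauge $\omega$ there is an $\omega$-counterexample satisfying (A4).*

**Proof.** *Step 1: construction.* Write $\omega(t)=t\varphi(t)$, and write points of $X=\ell^2$ as $x=(x_0,x_1,\ldots)$. Fix smooth $1$-Lipschitz functions $\chi,\vartheta$ on $\mathbb R$, with bounded second derivatives, such that:

- $\chi(\xi)=\xi$ for $\xi\le1/4$, and $\chi(\xi)=0$ for $\xi\ge1$;
- $\vartheta$ is even and nondecreasing on $[0,+\infty)$, $\ 0\le\vartheta\le1$, and $\vartheta(\xi)=\xi^2/4$ for $|\xi|\le1$.

Note that $\chi(\xi)\le\min\{\xi,1\}$. For positive parameters $s_n,\mu_n,r_n$ $(n\ge1)$, define

$$\psi_n(\xi)=\mu_ns_n\vartheta(\xi/s_n),\qquad\tau_n(x)=x_0-\sum_{1\le m<n}\psi_m(x_m)\quad(1\le n\le\infty),$$

$$\gamma_n(x)=s_n-\mu_nr_n\chi(\tau_n(x)/r_n),\qquad q_n(x)=(|x_n|-\gamma_n(x))_+.$$

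We choose the parameters inductively so that

$$\mu_n\le2^{-n-4},\qquad r_n\le\mu_{n-1}s_{n-1}\ \ (n\ge2),\qquad\|\gamma_n''\|_\infty\le2^{-n},\tag{4.4}$$

$$s_n\le\mu_nr_n,\qquad n\varphi(2s_n)\le\mu_n.\tag{4.5}$$

The function $\tau_n$ involves only earlier parameters. It is $2$-Lipschitz and has bounded second derivative. Thus $\gamma_n$ is $2\mu_n$-Lipschitz, and
$$\|\gamma_n''\|_\infty\le4\|\chi''\|_\infty\,\mu_n/r_n+\mu_n\|\tau_n''\|_\infty.$$
So (4.4) holds as soon as $r_n$ and $\mu_n/r_n$ are small enough.

In case (ii), choose such $r_n$ and $\mu_n$, and then choose $s_n$ small enough for (4.5).

In case (i), first fix a small $\delta>0$. There are arbitrarily small $s_n$ with $n\varphi(2s_n)\le\delta\sqrt{s_n}$. Take one, and put $\mu_n=\delta\sqrt{s_n}$ and $r_n=\sqrt{s_n}/\delta$. Then $\mu_n/r_n=\delta^2$ and $s_n=\mu_nr_n$. In particular, *in case (i) every $\gamma_n$ is nonnegative.*

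From (4.4) and (4.5), $\mu_{n+1}s_{n+1}\le\mu_ns_n/2$, so
$$0\le\tau_n-\tau_\infty\le2\mu_ns_n<r_n/4.$$
Therefore

$$\tau_\infty(x)\le0\quad\Longrightarrow\quad\gamma_n=s_n-\mu_n\tau_n\text{ near }x,\ \text{ and }\ \gamma_n(x)\ge s_n/2.\tag{4.6}$$

If $\gamma_n(x)<0$, then $s_n/\mu_n<\tau_n(x)<r_n$. Hence

$$\gamma_n(x)<0\quad\Longrightarrow\quad r_{n+1}<\tau_\infty(x)<r_n.\tag{4.7}$$

Since $r_n\downarrow0$, at most one $\gamma_n$ is negative at any given point.

Let $A=\{x:\tau_\infty(x)\le0\}$, $a=0$, and
$$f_0=\sum_{n\ge1}\frac{q_n}{n\mu_n},\qquad f=f_0+f_A.$$
Then $f$ is lower semicontinuous. By (4.6), its zero set is

$$S=\{x:\ \tau_\infty(x)\le0,\ \ |x_n|+\mu_n\tau_n(x)\le s_n\ \ \forall n\ge1\}.\tag{4.8}$$

The points $(r_n,0,0,\ldots)$ lie outside $S$ and tend to $a$. By (4.7), $f_0$ vanishes at these points, so $f\le d(\cdot,S)^2$ there. Hence $\mathrm{sr}=0$.

*Step 2: a correction procedure.* Suppose that $c_n,d_n\ge0$, $\sum d_n<\infty$, and $|x_n|\le\gamma_n(x)+c_n+d_n$ for all $n\ge1$. We claim that there is $\tilde x$ with

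$$\|\tilde x-x\|\le2\sum_nd_n,\qquad q_n(\tilde x)\le\max\{c_n,-\gamma_n(\tilde x)\}\quad\forall n.\tag{4.9}$$

Put $\tilde x_0=x_0$. Since $\gamma_n$ depends only on coordinates preceding the $n$th, we may successively define $\tilde x_n$ as the projection of $x_n$ onto the interval $\{\xi:|\xi|\le(\gamma_n(\tilde x)+c_n)_+\}$. This gives the second inequality in (4.9). It also gives
$$|\tilde x_n-x_n|\le d_n+2\mu_n\sum_{m<n}|\tilde x_m-x_m|.$$
Summing and using $\sum\mu_n\le1/16$ gives the first.

*Step 3: (A3) holds in case (i).* Let $x,x'\in\mathrm{dom}f$ and $\lambda\in(0,1)$. By (4.4), Step 2 applies to $x^\lambda=(1-\lambda)x+\lambda x'$ with
$$c_n=(1-\lambda)q_n(x)+\lambda q_n(x'),\qquad d_n=2^{-n}\lambda\|x-x'\|^2.$$
Since $\gamma_n\ge0$, the resulting point satisfies
$$\|\tilde x-x^\lambda\|\le2\lambda\|x-x'\|^2,\qquad f_0(\tilde x)\le(1-\lambda)f_0(x)+\lambda f_0(x').$$
The derivative bounds on $f_A$ now give
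$$f(\tilde x)\le(1-\lambda)f(x)+\lambda f(x')+3\lambda\|x-x'\|^2.$$
So Lemma 2.4(ii) applies with $\sigma=5$.

*Step 4: tangent cones.* The remaining steps cover both cases. Fix $u\in S$. Changing the signs of coordinates with index $n\ge1$ preserves $f_0$, $A$ and $S$, and replaces $f_A$ by another function with the properties in Lemma 4.1. We may therefore assume that $u_n\ge0$ for $n\ge1$.

Let $I=\{n\ge1:u_n=\gamma_n(u)\}$. For $h\in X$ put

$$p_n(h)=\begin{cases}(h_n-\gamma_n'(u)h)_+,&n\in I,\\0,&n\notin I,\end{cases}\qquad\Lambda(h)=\sum_{n\ge1}\frac{p_n(h)}{n\mu_n}.$$

We claim that

$$T(G,\bar u)=T_c(G,\bar u)=\{(h,v):\ v\ge\Lambda(h)\}.\tag{4.10}$$

For each fixed $n$, the function $q_n$ equals $(x_n-\gamma_n(x))_+$ near $u$ if $n\in I$, and vanishes near $u$ otherwise. So $q_n$ is Lipschitz with directional derivative $p_n$ at $u$. Since $f$ majorizes every partial sum of $f_0$, each $(h,v)\in T(G,\bar u)$ has $v\ge\Lambda(h)$.

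Conversely, let $v\ge\Lambda(h)$. Fix $N$ and put $h^N=(h_0,\ldots,h_N,0,\ldots)$. Let $(x,y)\to\bar u$ in $G$ and $\lambda\downarrow0$, and put $x'=x+\lambda h^N$. For $n\le N$, the function $q_n$ depends only on the coordinates $0,\ldots,N$, so
$$q_n(x')\le q_n(x)+\lambda p_n(h)+o(\lambda).$$
Apply Step 2 to $x'$ with
$$(c_n,d_n)=(q_n(x'),0)\ \ (n\le N),\qquad(c_n,d_n)=(q_n(x),\,2\mu_n\lambda\|h\|)\ \ (n>N).$$
The resulting point has $\|\tilde x-x'\|\le2^{-N}\lambda\|h\|$, and hence $\|\tilde x-x\|\le2\lambda\|h\|$.

At most one index $n$ has $\gamma_n(\tilde x)<0$. Since $\tilde x\to u$, any such index eventually exceeds $N$, by (4.6). For that index,
$$-\gamma_n(\tilde x)\le-\gamma_n(x)+4\mu_n\lambda\|h\|\le q_n(x)+4\mu_n\lambda\|h\|.$$
Using (4.9) and $f_A'(u)=0$, we obtain
$$f(\tilde x)\le y+\lambda v+4\lambda\|h\|/N+o(\lambda).$$
Therefore
$$\limsup\lambda^{-1}d\big((x,y)+\lambda(h,v),G\big)\le\|h-h^N\|+(2^{-N}+4/N)\|h\|.$$
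Letting $N\to\infty$ shows that $(h,v)\in T_c(G,\bar u)$. This proves (4.10).

*Step 5: (A4) holds.* Let $(x,y)\in G$ and $h=x-u$. For $n\in I$, (4.4) gives
$$h_n-\gamma_n'(u)h\le q_n(x)+2^{-n}\|h\|^2.$$
Define $\tilde h_0=h_0$ and $\tilde h_n=h_n-(2^{-n}+4\mu_n)\|h\|^2$ for $n\ge1$. Then $\|\tilde h-h\|\le2\|h\|^2$. Since $\|\gamma_n'(u)\|\le2\mu_n$, we get $p_n(\tilde h)\le q_n(x)$ for all $n$. Thus $\Lambda(\tilde h)\le y$, and $(\tilde h,y)\in T_c(G,\bar u)$ by (4.10). So (A4) holds with $\sigma=2$.

*Step 6: $\theta_\omega\ge1/8$.* By (4.10), it suffices to rule out a unit vector $h\in N_\omega(S,u)$ with $\Lambda(h)<1/8$. Suppose that such an $h$ exists. None of the following changes to $u$ increases any $\tau_m$, $1\le m\le\infty$. By (4.8), each produces a point of $S$.

(a) Decrease $u_0$.

(b) For small $\lambda>0$, decrease $u_n$ by $\lambda$ and $u_0$ by $\mu_n\lambda$.

(c) Replace $u_n$ by any $\xi$ with $u_n\le|\xi|\le\gamma_n(u)$.

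Since $h$ is a Fréchet normal, these give $h_0\ge0$, $\ h_n\ge-\mu_n$ for $n\ge1$, and $h_n\le0$ for $n\ge1$ outside $I$. For $n\in I$ we have $h_n\le p_n(h)+2\mu_n$. Hence
$$\sum_{n\ge1}|h_n|\le\Lambda(h)+2\sum_n\mu_n\le\frac14,$$
and so

$$h_0\ge3/4,\qquad\tau_n'(u)h\ge1/2\quad\forall n.\tag{4.11}$$

Next let $x\in S$ have $x_m\ge0$ for $m\ge1$, and let $0\le2\Delta\le-\tau_\infty(x)$. Define $x^\Delta$ by
$$x^\Delta_0=x_0+\Delta,\qquad x^\Delta_m=(x_m-2\mu_m\Delta)_+\quad(m\ge1).$$
This change raises each $\tau_m$, including $\tau_\infty$, by at most $2\Delta$. By (4.6) and (4.11),

$$x^\Delta\in S,\qquad\|x^\Delta-x\|\le2\Delta,\qquad\langle h,x^\Delta-x\rangle\ge\Delta/2.\tag{4.12}$$

Taking $x=u$ shows that $\tau_\infty(u)=0$, because $h$ is a Fréchet normal. It follows that $s_n/2\le\gamma_n(u)\le s_n$ for all $n$.

By the definition of $N_\omega$ and (4.5), there is $K$ such that, for all large $n$,

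$$\langle h,x-u\rangle\le(K\mu_n/n)\|x-u\|\quad\text{whenever }x\in S,\ \|x-u\|\le2s_n.\tag{4.13}$$

Using (c) with $\xi=-\gamma_n(u)$, we get

$$h_n\ge-K\mu_n/n\quad\text{for all large }n.\tag{4.14}$$

Suppose that a large $n$ does not belong to $I$. Let $x$ be obtained from (c) with $\xi=\gamma_n(u)$, and put $d=\xi-u_n\in(0,s_n]$. Then
$$2\Delta:=-\tau_\infty(x)=\frac{\mu_nd\,(\xi+u_n)}{4s_n}\in\Big[\frac{\mu_nd}8,\ \frac{\mu_nd}2\Big].$$
By (4.12), $\|x^\Delta-u\|\le2d$ and $\langle h,x^\Delta-u\rangle\ge(h_n+\mu_n/32)d$. Now (4.13) and (4.14) give $1/32\le3K/n$, which fails for large $n$.

Thus all large $n$ belong to $I$. For these $n$, (4.6), (4.11) and (4.14) give $p_n(h)\ge\mu_n(1/2-K/n)$. The harmonic series diverges, so $\Lambda(h)=+\infty$. This contradiction finishes the proof. ∎

## 5. Characterizations of metric subregularity

We now combine the upper and lower bounds.

**Theorem 5.1.** *Let $j\in\{1,2,3\}$ and let $\omega$ be a gauge. The following are equivalent.*

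*(i) $\liminf_{t\downarrow0}\omega(t)/\omega_j(t)>0$.*

*(ii) $\theta_\omega=\mathrm{sr}$ for every closed multifunction between Hilbert spaces that satisfies (A$j$).*

*(iii) For every such multifunction, (GE) is metrically subregular at $a$ if and only if $\theta_\omega>0$.*

*(iv) Whenever $f:\ell^2\to[0,+\infty]$ is lower semicontinuous, $f(a)=0$, and $F=[f,+\infty)$ satisfies (A$j$) and has $\theta_\omega>0$, the point $a$ is a weak sharp minimum of $f$.*

**Proof.** (i)⇒(ii). By (i), $N_{\omega_j}(S,u)\subset N_\omega(S,u)$ for all $u\in S$. Propositions 2.1, 3.1 and 3.2 give $\mathrm{sr}\le\theta_\omega\le\theta_{\omega_j}=\mathrm{sr}$.

The implications (ii)⇒(iii)⇒(iv) are immediate.

(iv)⇒(i). If (i) fails, then Proposition 4.1, 4.2 or 4.3(i), according to the value of $j$, contradicts (iv). ∎

**Theorem 5.2.** *Let $F$ be a closed multifunction between Hilbert spaces such that (GE) is prox-regular at $a$. Then $\hat\theta=\mathrm{sr}$. In particular, (GE) is metrically subregular at $a$ if and only if there are $\tau,\delta>0$ with*
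$$d(0,DF(u,b)(h))\ge\tau\|h\|\qquad\forall u\in S\cap B(a,\delta),\ h\in\hat N(S,u).$$
*For every gauge $\omega$, this equivalence fails for some such $F:\ell^2\rightrightarrows\mathbb R$ when $\hat N$ is replaced by $N_\omega$.*

**Proof.** Combine Propositions 3.1 and 4.3(ii). ∎

**Remark.** Condition (1.1) is statement (v) of [15, Theorem 5.2]. It is equivalent to statement (vi) there, because the proximal normals at $u$ are the nonnegative multiples of the vectors $x-u$ for which $u$ is a nearest point of $S$ to $x$. Take $\omega(t)=t^2$ in Theorem 5.1. Both statements then characterize metric subregularity for weakly convex multifunctions between Hilbert spaces. For the composite multifunctions of [15, Proposition 3.4] they do not, even when the inner map is $C^\infty$, and the proximal inequality must be relaxed by exactly one logarithmic factor.
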